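\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A Coupling Proof of Dimension Reduction for\\
Multiscale Volatility Filters with Block Observations}
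\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the dimension-reduction theorem of Zhang and Zhou for slow--fast stochastic volatility diffusions observed through logarithmic block averages of the variance. The fast time scale is $\varepsilon$, the block length is $\delta\in[\varepsilon,1]$, and the observation noise is Gaussian with covariance of order $1/\delta$. Under dissipativity, ellipticity, growth, and moment conditions implied by theirs, we bound the expected bounded-Lipschitz distance between the slow marginal of the filter and the reduced filter, on a finite horizon, by $C_R(\sqrt{\varepsilon/\delta}+\sqrt\delta+\varepsilon^{1/6})+O(R^{-q})$. Here $R$ is an arbitrary localization radius and $q$ is the order of the initial slow moment. This estimate implies theirs. The proof constructs a copy of the homogenized signal that stays close to the slow signal and inserts both into Bayes' formula. It needs neither parameter derivatives of Poisson correctors nor Sobolev estimates for the filter.
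\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a multiscale volatility model, the persistent factors must be inferred from variance measurements that also contain rapid fluctuations. The exact filter has to track both kinds of factor, so one would like to replace it by a filter for the persistent factors alone. Zhang and Zhou \cite{ZZ} recently justified this replacement, with an error bound, when the data are noisy logarithms of block averages of the spot variance. The purpose of this paper is to derive their theorem by a more elementary route.

In their model, the slow factors $X^\varepsilon_t\in\R^m$ and the fast factors $Y^\varepsilon_t\in\R^n$ satisfy
\begin{align}
  \dd X_t^\varepsilon
  &= f(X_t^\varepsilon,Y_t^\varepsilon)\dd t+\sigma_X(X_t^\varepsilon,Y_t^\varepsilon)\dd W_t^X,
  \label{eq:slow}\\
  \dd Y_t^\varepsilon
  &= \varepsilon^{-1}b(X_t^\varepsilon,Y_t^\varepsilon)\dd t
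  +\varepsilon^{-1/2}\tau(X_t^\varepsilon,Y_t^\varepsilon)\dd W_t^Y,
  \label{eq:fast}
\end{align}
with standard Brownian motions $W^X$ in $\R^m$ and $W^Y$ in $\R^n$. Asset $r\in\{1,\dots,d\}$ has spot variance $v_r(x,y):=\exp(\ell_r^\top x+c_r^\top y)$, where $\ell_r$ and $c_r$ are fixed vectors. With $t_k:=k\delta$ and $I_k:=(t_{k-1},t_k]$, the data are
\begin{equation}
  Z_k=H_k^\varepsilon+R_\delta^{1/2}\xi_k,
  \qquad
  H_{k,r}^\varepsilon:=\log\Bigl(\frac1\delta\int_{I_k}v_r(X_t^\varepsilon,Y_t^\varepsilon)\dd t\Bigr).
  \label{eq:obs}
\end{equation}
The $\xi_k$ are i.i.d.\ standard Gaussian vectors in $\R^d$, independent of the signal, and $R_\delta$ is of order $1/\delta$. Let $\pi_k^\varepsilon$ be the law of $X^\varepsilon_{t_k}$ given $Z_1,\dots,Z_k$. The reduced filter $\bar\pi_k$ processes the same data as if they were noisy values of $\bar H(\bar X_{t_k})$, where $\bar X$ is the homogenized slow signal and $\bar H$ is the logarithm of the averaged variance.

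The main result of \cite[Theorem~3.1]{ZZ} assumes dissipativity, ellipticity, polynomial growth, and initial moments, together with $s+3$ derivatives in $x$ for an integer $s>4+m/2$. For $0<\varepsilon\le\delta\le1$, a finite horizon $T$, and a localization radius $R$, it gives
\begin{equation}
  \max_{k\delta\le T}\E\,d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)
  \le C_{T,R}\Bigl[r_{\varepsilon,\delta}+\Bigl(\frac\varepsilon\delta\Bigr)^{1/s}\Bigr]+O(R^{-q}),
  \qquad
  r_{\varepsilon,\delta}:=\sqrt{\frac\varepsilon\delta}+\sqrt\delta .
  \label{eq:zz}
\end{equation}
Two parts of that proof are demanding. The Poisson correctors are differentiated $s+3$ times in $x$, through a scale of weighted H\"older spaces. The filter is then telescoped in a weighted negative Sobolev space, which calls for energy and trace estimates on products of random operators and for a final interpolation.

Both parts can be avoided. Under Assumption~\ref{ass:main}, a weakening of the hypotheses of \cite{ZZ} that asks for only one derivative, Theorem~\ref{thm:main} proves \eqref{eq:zz} with $\varepsilon^{1/6}$ in place of $(\varepsilon/\delta)^{1/s}$. Corollary~\ref{cor:zz} deduces the full statement of \cite[Theorem~3.1]{ZZ}.

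Our starting point is that $\bar\pi_k$ involves $\bar X$ only through its law. If some copy of $\bar X$ stays close to $X^\varepsilon$, Bayes' formula compares the two filters for all test functions at once (Lemma~\ref{lem:bayes}). The copy driven by $W^X$ will not do in general, because $\sigma_X$ depends on the fast variable. We build a suitable copy in three steps:
\begin{enumerate}
\item[(i)] \emph{A corrector for each frozen slow state.} The maximum principle and Harnack's inequality solve the Poisson equation at a fixed point $x_0$. The same function solves the equation at $x$ up to an error of order $|x-x_0|$ (Proposition~\ref{prop:poisson}).
\item[(ii)] \emph{One averaging estimate.} Resetting $x_0$ at intervals of length at most $\varepsilon^{2/3}$ gives a bound on time averages (Lemma~\ref{lem:averaging}). It serves for the drift, the quadratic variation, and the observations.
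\item[(iii)] \emph{Gaussian completion.} On each interval of length $h=\varepsilon^{1/3}$, we stop the normalized slow martingale as soon as its quadratic variation reaches $h$ in some direction, and we add independent Gaussian noise with the missing covariance. The sum is exactly Gaussian, and it becomes the increment of the Brownian motion that drives $\bar X$ (Lemma~\ref{lem:completion} and Proposition~\ref{prop:coupling}).
\end{enumerate}
No result of \cite{ZZ} is invoked, but we keep several of its ideas: the truncation of the slow argument, the treatment of the logarithm and of the Bayes denominator, and the observation that information $O(\delta)$ per block offsets the number of blocks.

For continuous-time observations, filter homogenization was studied by Kleptsina, Liptser, and Serebrovski \cite{KLS} and by Park, Sowers, and Namachchivaya \cite{PSN}. The latter represent a scalar slow component as a time-changed Brownian motion, and step (iii) can be viewed as a multidimensional substitute for that device. Imkeller, Namachchivaya, Perkowski, and Yeong \cite{INPY} treat arbitrary dimensions by expanding the dual Zakai equation, and obtain the rate $\sqrt\varepsilon$ for smooth coefficients and smooth test functions. The idea of passing from closeness of signals to closeness of filters through Bayes' formula comes from robustness theory; see Bhatt, Kallianpur, and Karandikar \cite{BKK}, Calzolari, Florchinger, and Nappo \cite{CFN}, and Kalogerias and Petropulu \cite{KP}.

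The tools behind (i)--(iii) also have precedents. Freezing the slow variable on short intervals is due to Khasminskii \cite{K68}, and correctors with a frozen parameter appear in the perturbed test function method of Evans \cite{Evans}. Poisson equations on the whole space are developed by Pardoux and Veretennikov \cite{PV} and by R\"ockner and Xie \cite{RX}. Our Lipschitz bound for averages is a first-order form of the transfer identity used in \cite{RX,ZZ}. Combining a Lyapunov barrier with Harnack's inequality is standard in ergodic control \cite[Chapter~3]{ABG}. Stopping a martingale and completing its covariance is a known step in martingale central limit theorems; see Belloni and Oliveira \cite[Appendix~A.3]{BO} and Cattaneo, Masini, and Underwood \cite[Lemma~B.8]{CMU}. Kifer \cite{Kifer} constructs strong diffusion approximations in a different averaging problem. Our contribution is to combine these devices into a coupling that is accurate enough for \eqref{eq:zz}.

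\paragraph{Notation and Conventions.}
We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_p$ for the norm of $L^p(\Prob)$. The open ball of radius $\rho$ about $y$ is $B_\rho(y)$, and $B_\rho:=B_\rho(0)$. Put $a:=\sigma_X\sigma_X^\top$, $A_F:=\tau\tau^\top$, $V_\eta(y):=e^{\eta|y|^2}$, and
\[
  d_{\BL}(\mu,\mu'):=\sup\bigl\{|\mu(\varphi)-\mu'(\varphi)|:\ \|\varphi\|_\infty+\Lip(\varphi)\le1\bigr\}.
\]
A \emph{weight} is a Borel function $w:\R^n\to[1,\infty)$ such that $w/V_\eta$ is bounded for every $\eta>0$. Examples are $(1+|y|)^N$ and $e^{N|y|}$. Sums and products of weights are weights, and so is $y\mapsto\sup_{B_1(y)}w$. Constants $C$ and weights $w$ may change from line to line. They do not depend on $\varepsilon$ or $\delta$ unless this is indicated. BDG stands for the Burkholder--Davis--Gundy inequality.

\paragraph{Organization of the Paper.}
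Section~\ref{sec:setup} gives the hypotheses, solves the frozen Poisson equation, and defines the two filters. Section~\ref{sec:convergence} states the error bound and proves it. Section~\ref{sec:discussion} comments on the scope of the method.

\section{Setup and the Two Filters}
\label{sec:setup}

\subsection{Block Observations and the Full Filter}

We work with a filtration $(\cF_t)$ satisfying the usual conditions. Each of $W^X$ and $W^Y$ is an $(\cF_t)$-Brownian motion, and $(X_0^\varepsilon,Y_0^\varepsilon)$ is $\cF_0$-measurable. The two Brownian motions are independent in \cite{ZZ}, but we do not need this. As in \cite{ZZ}, the noise covariance is deterministic and has the form
\begin{equation}
  R_\delta=R_0/\delta+\widetilde R_\delta,\qquad R_0\succ0,\qquad \widetilde R_\delta\succeq0 .
  \label{eq:noise}
\end{equation}
Hence $R_\delta^{-1}\preceq(\delta/r_0)\Id$, where $r_0$ is the least eigenvalue of $R_0$. If $\phi_\delta$ is the $\cN(0,R_\delta)$ density, Bayes' formula reads
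\begin{equation}
  \pi_k^\varepsilon(\varphi)
  =\left.\frac{\E\bigl[\varphi(X^\varepsilon_{t_k})\prod_{j=1}^k\phi_\delta(z_j-H_j^\varepsilon)\bigr]}
  {\E\bigl[\prod_{j=1}^k\phi_\delta(z_j-H_j^\varepsilon)\bigr]}\right|_{z=(Z_1,\dots,Z_k)} .
  \label{eq:full}
\end{equation}
The denominator, as a function of $z$, is the density of $(Z_1,\dots,Z_k)$.

\subsection{Assumptions, Moment Bounds, and the Frozen Poisson Equation}

\begin{assumption}
\label{ass:main}
The following conditions hold.
\begin{enumerate}
\item[\textup{(A1)}] \emph{Regularity.} The coefficients $f,\sigma_X,b,\tau$ are $C^1$. For every $R$, they and their first derivatives are bounded on $\{|x|\le R\}$ by $C_R(1+|y|)^{N_R}$ for some $C_R,N_R$.
\item[\textup{(A2)}] \emph{Fast dynamics.} For some $\kappa,C_0,\lambda,\Lambda>0$ and all $(x,y)$,
\[
  \langle y,b(x,y)\rangle\le C_0-\kappa|y|^2,\qquad \lambda\Id\preceq A_F(x,y)\preceq\Lambda\Id .
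\]
\item[\textup{(A3)}] \emph{Slow dynamics.} For some $C_s$ and all $(x,y)$, we have $\langle x,f(x,y)\rangle\le C_s(1+|y|^2)$ and $|\sigma_X(x,y)|\le C_s$.
\item[\textup{(A4)}] \emph{Initial law.} For some $q\ge2$, $\Theta\in(0,\kappa/\Lambda)$, and $M_0<\infty$, we have $\E[|X_0^\varepsilon|^q+V_\Theta(Y_0^\varepsilon)]\le M_0$ for all $\varepsilon\in(0,1]$.
\item[\textup{(A5)}] \emph{Slow ellipticity.} For every $R$, some $\underline a_R>0$ satisfies $a(x,y)\succeq\underline a_R\Id$ on $\{|x|\le R\}$.
\end{enumerate}
\end{assumption}

Conditions (D1)--(D5) of \cite[Assumption~1]{ZZ} imply Assumption~\ref{ass:main}, with the same $q$, $\Theta$, and $M_0$. We suppose from now on that Assumption~\ref{ass:main} holds.

The fast diffusion with frozen slow state $x$ has generator $\cL_xu:=b(x,\cdot)\cdot\nabla u+\frac12\tr(A_F(x,\cdot)D^2u)$. For $0<\eta\le\Theta$, (A2) gives
\begin{equation}
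  \cL_xV_\eta(y)\le\eta\bigl[2C_0+n\Lambda-2(\kappa-\eta\Lambda)|y|^2\bigr]V_\eta(y)\le K_\eta-V_\eta(y),
  \label{eq:lyapunov}
\end{equation}
with a constant $K_\eta\ge1$ that does not depend on $x$.

\begin{lemma}
\label{lem:moments}
The system \eqref{eq:slow}--\eqref{eq:fast} has a unique global strong solution, and
\begin{gather}
  \E V_\Theta(Y_t^\varepsilon)\le K_\Theta+e^{-t/\varepsilon}\,\E V_\Theta(Y_0^\varepsilon),\qquad t\ge0,
  \label{eq:Ymoment}\\
  \E\sup_{t\le T}|X_t^\varepsilon|^q\le C_{T,M_0},\qquad T<\infty .
  \label{eq:Xmoment}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1.} The coefficients are locally Lipschitz. The generator of the system maps $U:=|x|^2+V_\Theta(y)$ to a function bounded above by $2\langle x,f\rangle+C_s^2+K_\Theta/\varepsilon\le C_\varepsilon U$, so the local solution does not explode. By \eqref{eq:lyapunov}, $e^{t/\varepsilon}(V_\Theta(Y_t^\varepsilon)-K_\Theta)$ is a local supermartingale. It is bounded below on bounded time intervals, hence a supermartingale, and \eqref{eq:Ymoment} follows. The only growth bound on $f$ used in this step is $\langle x,f\rangle\le CU$.

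\emph{Step 2.} Let $S$ be the supremum of $|X_t^\varepsilon|$ up to the earlier of $T$ and the exit time from $B_N$. Then $S\le N\vee|X_0^\varepsilon|$, so $\|S\|_q<\infty$. It\^o's formula and (A3) give
\[
  |X_t^\varepsilon|^2\le|X_0^\varepsilon|^2+C\int_0^t(1+|Y_u^\varepsilon|^2)\dd u+2\int_0^t\langle X_u^\varepsilon,\sigma_X\dd W_u^X\rangle .
\]
Take suprema and then $L^{q/2}$ norms. By \eqref{eq:Ymoment} and BDG, $\|S\|_q^2\le C_{T,M_0}(1+\|S\|_q)$. This bounds $\|S\|_q$ independently of $N$ and proves \eqref{eq:Xmoment}.
\end{proof}

Fix $R>0$. We call $g:\overline B_R\times\R^n\to\R$ \emph{admissible} if, for some weight $w$,
\[
  |g(x,y)|\le w(y),\qquad |g(x,y)-g(x',y')|\le w(y)\bigl(|x-x'|+|y-y'|\bigr)
\]
whenever $x,x'\in\overline B_R$ and $|y-y'|\le1$. Vector and matrix functions are treated entrywise. The functions $f,a,b,A_F,v$ are admissible, as are Lipschitz functions of $x$ alone. Admissibility is preserved by sums and products.

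We use three textbook facts \cite{GT} about an operator $Lu=b\cdot\nabla u+\frac12\tr(AD^2u)$ on $\R^n$ with locally Lipschitz coefficients and $\lambda\Id\preceq A\preceq\Lambda\Id$.
\begin{enumerate}
\item[(E1)] \emph{Dirichlet problem} \cite[Theorem~6.14]{GT}. If $g$ is Lipschitz on a ball $B$, then $Lu=g$ has a unique solution $u\in C^{2,1/2}(\overline B)$ vanishing on $\partial B$.
\item[(E2)] \emph{Interior estimate} \cite[Theorem~6.2]{GT}. For $u\in C^{2,1/2}(\overline B_1)$,
\[
  \|u\|_{C^{2,1/2}(B_{1/2})}\le C\Bigl(\sup_{B_1}|u|+\|Lu\|_{C^{0,1/2}(B_1)}\Bigr),
\]
where $C$ depends only on $n$, $\lambda$, and a bound for the coefficients in $C^{0,1/2}(B_1)$.
\item[(E3)] \emph{Harnack inequality} \cite[Theorems~9.20 and 9.22]{GT}. For nonnegative $u\in C^2(\overline B_{4\rho})$,
\[
  \sup_{B_\rho}u\le C\Bigl(\inf_{B_\rho}u+\sup_{B_{4\rho}}|Lu|\Bigr),
\]
where $C$ depends only on $n,\lambda,\Lambda,\rho$, and a bound for $|b|$ on $B_{4\rho}$.
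\end{enumerate}

\begin{proposition}[Frozen correctors]
\label{prop:poisson}
For every $x$, the diffusion generated by $\cL_x$ has exactly one invariant probability measure $\mu_x$, and $\mu_x(V_\Theta)\le K_\Theta$. If $g$ is admissible, then $\bar g(x):=\mu_x(g(x,\cdot))$ is Lipschitz on $\overline B_R$. Moreover, there are a weight $w$ and functions $\chi_{x_0}\in C^2(\R^n)$ such that, for all $x,x_0\in\overline B_R$ and $y\in\R^n$,
\begin{equation}
  |\chi_{x_0}(y)|+|\nabla\chi_{x_0}(y)|\le w(y),
  \qquad
  \bigl|g(x,y)-\bar g(x)+\cL_x\chi_{x_0}(y)\bigr|\le w(y)\,|x-x_0| .
  \label{eq:corrector}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} We begin with invariant measures. The argument for \eqref{eq:Ymoment} shows that the Feller semigroup generated by $\cL_x$ satisfies $P_t^xV_\Theta\le K_\Theta+e^{-t}V_\Theta$. The time averages of its transition probabilities are therefore tight, and any limit point is invariant (the Krylov--Bogolyubov argument). Every invariant probability measure $\mu$ satisfies $\mu(V_\Theta\wedge N)\le\mu((K_\Theta+e^{-t}V_\Theta)\wedge N)$. Letting $t\to\infty$ and then $N\to\infty$ gives $\mu(V_\Theta)\le K_\Theta$. In particular all weights are $\mu$-integrable, and It\^o's formula for the stationary process yields
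\begin{equation}
  \mu(\cL_xu)=0\qquad\text{if $u\in C^2$ and $|u|+|\nabla u|+|D^2u|$ is bounded by a weight.}
  \label{eq:stationary}
\end{equation}

\emph{Step 2.} We next solve the Poisson equation on large balls. Fix $x_0\in\overline B_R$, and write $L$ for $\cL_{x_0}$ and $g$ for $g(x_0,\cdot)$. All bounds below are uniform in $x_0$. By (E1), solve $Lp=-g$ and $Lp'=-1$ in $B_N$ with zero boundary values. Since $p'$ has no interior minimum, $p'(0)>0$. With $k_N:=p(0)/p'(0)$ and $u_N:=p-k_Np'$, we have
\[
  Lu_N=k_N-g\ \text{ in }B_N,\qquad u_N=0\ \text{ on }\partial B_N\cup\{0\}.
\]
We claim that, for each $\eta\in(0,\Theta]$ and all sufficiently large $N$,
\begin{equation}
  |k_N|\le C_\eta,\qquad |u_N|\le C_\eta V_\eta\ \text{ on }B_N .
  \label{eq:ball}
\end{equation}
Write $V:=V_\eta$ and $K:=K_\eta$. By linearity we may suppose that $|g|\le V$. The functions $F_\pm:=2V\pm u_N$ equal $2$ at the origin and exceed $2$ on $\partial B_N$. They thus attain their minima at interior points $y_\pm$, where \eqref{eq:lyapunov} gives
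\[
  0\le LF_\pm(y_\pm)\le 2K-V(y_\pm)\pm k_N .
\]
Using both signs, we obtain $|k_N|\le2K$, and then $V(y_\pm)\le4K$. So $y_\pm$ lie in a ball $B_\rho$ that does not depend on $N$. For $N>4\rho$ we have $|LF_\pm|\le C_\eta$ on $B_{4\rho}$. Now (E3), applied to $F_\pm-F_\pm(y_\pm)$, shows that $2-F_\pm(y_\pm)\le C_\eta$. Hence $2V\pm u_N\ge2-C_\eta$ throughout $B_N$, which proves \eqref{eq:ball}.

\emph{Step 3.} We let $N\to\infty$. By \eqref{eq:ball}, (E2), and the Arzel\`a--Ascoli theorem, along a subsequence $k_N\to k$ and $u_N\to\chi$ locally in $C^2$. The limit is locally $C^{2,1/2}$ and solves $L\chi=k-g$. It satisfies $|\chi|\le C_\eta V_\eta$ for every $\eta\in(0,\Theta]$, so it is bounded by a weight.

To estimate its derivatives at a point $y$, take a weight $w_0$ such that $w_0(y)$ bounds the coefficients of $L$ and their Lipschitz constants on $B_1(y)$. Put $r:=1/w_0(y)$. On $B_1$, the function $\chi(y+r\,\cdot)$ solves an equation with coefficients $A_F(x_0,y+r\,\cdot)$ and $rb(x_0,y+r\,\cdot)$, which are bounded and Lipschitz uniformly in $y$. Its right-hand side is $r^2(k-g(y+r\,\cdot))$. By (E2), $r|\nabla\chi(y)|+r^2|D^2\chi(y)|\le w(y)$. Since $w_0^2w$ is again a weight,
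\begin{equation}
  |\chi|+|\nabla\chi|+|D^2\chi|\le w .
  \label{eq:chi}
\end{equation}
By \eqref{eq:stationary}, $k=\mu(g)$ for every invariant probability measure $\mu$ of $L$. This applies to every $g\in C_c^\infty(\R^n)$ and every $R$, so the invariant measure is unique. Thus $k=\bar g(x_0)$, and we set $\chi_{x_0}:=\chi$.

\emph{Step 4.} Finally, we move the parameter of the operator and leave the corrector fixed. By \eqref{eq:chi} and the admissibility of $g$, $b$, and $A_F$,
\[
  \bigl|g(x,\cdot)-\bar g(x_0)+\cL_x\chi_{x_0}\bigr|
  =\bigl|g(x,\cdot)-g(x_0,\cdot)+(\cL_x-\cL_{x_0})\chi_{x_0}\bigr|\le w\,|x-x_0| .
\]
Integration against $\mu_x$ and \eqref{eq:stationary} give $|\bar g(x)-\bar g(x_0)|\le C|x-x_0|$. These two inequalities and \eqref{eq:chi} prove \eqref{eq:corrector}.
\end{proof}

\subsection{The Homogenized Signal and the Reduced Filter}

Put $\bar\sigma:=\bar a^{1/2}$ and $\bar H_r:=\log\bar v_r$. The averages $\bar f,\bar a,\bar v$ are locally Lipschitz by Proposition~\ref{prop:poisson}. So are $\bar\sigma$, $\bar\sigma^{-1}$, and $\bar H$, because $\bar a\succ0$ by (A5) and $\bar v_r>0$. The homogenized signal is the solution of
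\begin{equation}
  \dd\bar X_t=\bar f(\bar X_t)\dd t+\bar\sigma(\bar X_t)\dd\bar W_t,
  \label{eq:averaged}
\end{equation}
where $\bar X_0$ has the law $\bar\pi_0$ of $X_0^\varepsilon$ and is independent of the standard Brownian motion $\bar W$. Averaging (A3) gives $\langle x,\bar f(x)\rangle\le C$ and $|\bar\sigma|\le C_s$. Step~2 of the proof of Lemma~\ref{lem:moments} therefore shows that $\bar X$ does not explode and also satisfies \eqref{eq:Xmoment}. By Markov's inequality,
\begin{equation}
  \Prob\Bigl(\sup_{t\le T}|X_t^\varepsilon|\ge R\Bigr)+\Prob\Bigl(\sup_{t\le T}|\bar X_t|\ge R\Bigr)
  \le C_{T,M_0}R^{-q}=:\vartheta_T(R).
  \label{eq:exit}
\end{equation}

The reduced filter starts at $\bar\pi_0$. At step $k$ it is propagated by \eqref{eq:averaged} for time $\delta$, multiplied by $\phi_\delta(Z_k-\bar H(\cdot))$, and normalized. By the Markov property of $\bar X$,
\begin{equation}
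  \bar\pi_k(\varphi)
  =\left.\frac{\E\bigl[\varphi(\bar X_{t_k})\prod_{j=1}^k\phi_\delta(z_j-\bar H(\bar X_{t_j}))\bigr]}
  {\E\bigl[\prod_{j=1}^k\phi_\delta(z_j-\bar H(\bar X_{t_j}))\bigr]}\right|_{z=(Z_1,\dots,Z_k)} .
  \label{eq:reduced}
\end{equation}
The data in \eqref{eq:reduced} are the true observations \eqref{eq:obs}.

\section{Convergence of the Multiscale Filter}
\label{sec:convergence}

\subsection{Main Theorem}

\begin{theorem}[Error bound for the reduced filter]
\label{thm:main}
Let Assumption~\ref{ass:main} hold, let the observations satisfy \eqref{eq:obs} and \eqref{eq:noise}, and let $\bar\pi_0$ be the law of $X_0^\varepsilon$. For all $T<\infty$, $R>0$, and $0<\varepsilon\le\delta\le1$,
\begin{equation}
  \max_{k\delta\le T}\E\,d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)
  \le C_{T,R,M_0}\Bigl[\sqrt{\frac\varepsilon\delta}+\sqrt\delta+\varepsilon^{1/6}\Bigr]+4\vartheta_T(R).
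  \label{eq:main}
\end{equation}
\end{theorem}

The following consequence contains \cite[Theorem~3.1]{ZZ}, where $s$ is an integer larger than $4+m/2$.

\begin{corollary}
\label{cor:zz}
In the setting of Theorem~\ref{thm:main}, for every $s\ge4$,
\begin{align*}
  \max_{k\delta\le T}\E\,d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)
  &\le C_{T,R,M_0}\Bigl[r_{\varepsilon,\delta}+\Bigl(\frac\varepsilon\delta\Bigr)^{1/s}\Bigr]+4\vartheta_T(R)\\
  &\le 3C_{T,R,M_0}\,r_{\varepsilon,\delta}^{1/s}+4\vartheta_T(R).
\end{align*}
As $\varepsilon/\delta\to0$ and $\delta\to0$, the upper limit of the left-hand side is at most $4\vartheta_T(R)$ for every $R$, and is therefore zero.
\end{corollary}

\begin{proof}
If $\delta\ge\varepsilon^{1/3}$, then $\varepsilon^{1/6}\le\sqrt\delta$. Otherwise $\varepsilon^{1/6}\le(\varepsilon/\delta)^{1/4}\le(\varepsilon/\delta)^{1/s}$. This gives the first inequality, and the second holds because $\varepsilon/\delta\le r_{\varepsilon,\delta}\le2$. The last assertion follows since $r_{\varepsilon,\delta}\to0$, and $\vartheta_T(R)\to0$ as $R\to\infty$.
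\end{proof}

The only filtering argument in the proof of Theorem~\ref{thm:main} is the next lemma.

\begin{lemma}
\label{lem:bayes}
Let $(X,H)$ and $(X',H')$ be random elements of $\R^m\times\R^N$ on one probability space, and let $\phi$ be the $\cN(0,\Sigma)$ density, where $\Sigma\succ0$. Put
\[
  p_z:=\phi(z-H),\qquad p'_z:=\phi(z-H'),\qquad
  \pi_z(\varphi):=\frac{\E[\varphi(X)p_z]}{\E p_z},\qquad
  \pi'_z(\varphi):=\frac{\E[\varphi(X')p'_z]}{\E p'_z}.
\]
If $Z$ has density $z\mapsto\E p_z$, then for every event $\cE$,
\[
  \E\,d_{\BL}(\pi_Z,\pi'_Z)\le\E\Bigl[\mathbf 1_{\cE}\bigl(|X-X'|+2|\Sigma^{-1/2}(H-H')|\bigr)\Bigr]+4\Prob(\cE^c).
\]
\end{lemma}

\begin{proof}
Fix $z$ and a function $\varphi$ with $\|\varphi\|_\infty+\Lip(\varphi)\le1$. Then $\varphi_0:=\varphi-\pi'_z(\varphi)$ is $1$-Lipschitz, is bounded by $2$, and satisfies $\E[\varphi_0(X')p'_z]=0$. Consequently
\begin{align*}
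  (\E p_z)\,|\pi_z(\varphi)-\pi'_z(\varphi)|
  &=\bigl|\E[\varphi_0(X)p_z-\varphi_0(X')p'_z]\bigr|\\
  &\le\E\bigl[\mathbf 1_{\cE}\bigl(|X-X'|\,p_z+2|p_z-p'_z|\bigr)\bigr]+2\,\E\bigl[\mathbf 1_{\cE^c}(p_z+p'_z)\bigr].
\end{align*}
The last line does not involve $\varphi$. Take the supremum over $\varphi$ and integrate in $z$. Both $p_z$ and $p'_z$ integrate to one. With $D:=|\Sigma^{-1/2}(H-H')|$, a linear change of variables reduces their $L^1$ distance to that of $\cN(0,1)$ and $\cN(D,1)$, so
\[
  \int|p_z-p'_z|\dd z=2\int_{-D/2}^{D/2}\frac{e^{-u^2/2}}{\sqrt{2\pi}}\dd u\le D. \qedhere
\]
\end{proof}

\subsection{Localization, Averaging, and Observation Reduction}
\label{subsec:averaging}

Fix $R>0$, and let $\psi_R$ be the nearest-point projection of $\R^m$ onto $\overline B_R$. \emph{In this subsection and the next, every object that depends on the slow state $x$ is evaluated at $\psi_R(x)$, without change of notation.} Constants may depend on $R$ and $M_0$. Since $\psi_R$ is $1$-Lipschitz, \eqref{eq:corrector} now holds for all $x,x_0\in\R^m$. The functions $\bar f,\bar\sigma,\bar\sigma^{-1},\bar v,\bar H$ are now bounded and globally Lipschitz.

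Let $(X,Y)$ solve \eqref{eq:slow}--\eqref{eq:fast} with these truncated coefficients and with the original initial value and Brownian motions. Write $H_k$ for its block functional in \eqref{eq:obs}. As $|f(x,y)|\le w(y)$, Step~1 of the proof of Lemma~\ref{lem:moments} applies to this system. Combining \eqref{eq:Ymoment} with BDG, we get, for every weight $w$ and every $p\in[1,\infty)$,
\begin{equation}
  \sup_{t\ge0}\|w(Y_t)\|_p\le C_{w,p},
  \qquad
  \|X_t-X_u\|_p\le C_p|t-u|^{1/2}\quad\text{if }|t-u|\le1 .
  \label{eq:basic}
\end{equation}

\begin{lemma}
\label{lem:averaging}
If $g$ is admissible and $J\subset[0,\infty)$ is an interval of length $|J|\in[\varepsilon,1]$, then
\[
  \Bigl\|\frac1{|J|}\int_J\bigl(g(X_t,Y_t)-\bar g(X_t)\bigr)\dd t\Bigr\|_4
  \le C\Bigl(\sqrt{\frac{\varepsilon}{|J|}}+\varepsilon^{1/3}\Bigr).
\]
\end{lemma}

\begin{proof}
Divide $J$ into $N:=\lceil|J|\varepsilon^{-2/3}\rceil$ equal pieces. For $t$ in a piece $(u,u']$, let $\hat X_t$ be $X_u$ rounded down coordinatewise to the lattice $\varepsilon^{1/3}\mathbb Z^m$. Since $u'-u\le\varepsilon^{2/3}$, \eqref{eq:basic} gives $\|X_t-\hat X_t\|_8\le C\varepsilon^{1/3}$.

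On each piece, $\hat X$ is constant in time, is $\cF_u$-measurable, and takes countably many values. We may therefore apply It\^o's formula to $\chi_{x_0}(Y_t)$ on each event $\{\hat X=x_0\}$, with no regularity in $x_0$. By \eqref{eq:corrector},
\begin{align*}
  \int_u^{u'}\bigl(g(X_t,Y_t)-\bar g(X_t)\bigr)\dd t
  &=\varepsilon\bigl(\chi_{\hat X}(Y_u)-\chi_{\hat X}(Y_{u'})\bigr)\\
  &\quad+\sqrt\varepsilon\int_u^{u'}\nabla\chi_{\hat X}(Y_t)^\top\tau(X_t,Y_t)\dd W_t^Y
  +\int_u^{u'}\Gamma_t\dd t,
\end{align*}
where $|\Gamma_t|\le w(Y_t)|X_t-\hat X_t|$. H\"older's inequality gives $\|\Gamma_t\|_4\le C\varepsilon^{1/3}$.

Sum over the pieces. The stochastic integrals join into a single integral over $J$, whose integrand is bounded by $w(Y_t)$. By \eqref{eq:basic} and BDG, the sum has $L^4$ norm at most
\[
  C\bigl(N\varepsilon+\sqrt{\varepsilon|J|}+|J|\varepsilon^{1/3}\bigr).
\]
It remains to note that $N\varepsilon\le\varepsilon+|J|\varepsilon^{1/3}\le\sqrt{\varepsilon|J|}+|J|\varepsilon^{1/3}$.
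\end{proof}

\begin{lemma}
\label{lem:observation}
For $0<\varepsilon\le\delta\le1$ and $k\ge1$, we have $\|H_k-\bar H(X_{t_k})\|_2\le C(r_{\varepsilon,\delta}+\varepsilon^{1/3})$.
\end{lemma}

\begin{proof}
Fix a component $r$, and put $A:=\delta^{-1}\int_{I_k}v_r(X_t,Y_t)\dd t$ and $A':=\bar v_r(X_{t_k})$. Lemma~\ref{lem:averaging}, the Lipschitz continuity of $\bar v_r$, and \eqref{eq:basic} give $\|A-A'\|_4\le C(r_{\varepsilon,\delta}+\varepsilon^{1/3})$. Because $1/v_r$ is bounded by a weight, Jensen's inequality gives $\|1/A\|_4+\|1/A'\|_4\le C$. Now apply H\"older's inequality to $|\log A-\log A'|\le|A-A'|(1/A+1/A')$.
\end{proof}

\subsection{Coupling the Slow and Homogenized Signals}
\label{subsec:coupling}

For a mesh $h>0$ and $j\ge0$, put $J_j:=[jh,(j+1)h]$, and let $\Delta_j$ denote the increment of a process over $J_j$.

\begin{lemma}[Gaussian completion]
\label{lem:completion}
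Let $M$ be a continuous $(\cF_t)$-martingale in $\R^m$ with $M_0=0$ and $\dd\langle M\rangle_t=\gamma_t\dd t$, where $\nu^{-1}\Id\preceq\gamma_t\preceq\nu\Id$ for a constant $\nu\ge1$. On an extension of the probability space there are a standard Brownian motion $\bar W$ and increasing $\sigma$-fields $\cG_j$ such that, for every $j\ge0$:
\begin{enumerate}
\item[\textup{(a)}] $\cG_j$ is generated by $\cF_{jh}$ and a $\sigma$-field independent of $\cF_\infty$;
\item[\textup{(b)}] $(\bar W_t)_{t\le jh}$ is $\cG_j$-measurable, and $(\bar W_t-\bar W_{jh})_{t\ge jh}$ is independent of $\cG_j$;
\item[\textup{(c)}] $\E|\Delta_jM-\Delta_j\bar W|^2\le m(1+2\nu^2)\,\E\|\Delta_j\langle M\rangle-h\Id\|_{\op}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We first construct $\bar W$. Adjoin standard Gaussian vectors $\zeta_j$ in $\R^m$ and standard $\R^m$-valued Brownian bridges $\omega_j$ on $[0,h]$, all independent of one another and of $\cF_\infty$. Set $\cG_j:=\cF_{jh}\vee\sigma(\zeta_l,\omega_l:l<j)$, so that (a) holds. For fixed $j$, define
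\[
  Q_t:=\int_{jh}^t\gamma_u\dd u,
  \qquad
  \theta:=\inf\{t\ge jh:\|Q_t\|_{\op}\ge h\}\wedge(j+1)h .
\]
By continuity $Q_\theta\preceq h\Id$, so we may put
\[
  G_j:=M_\theta-M_{jh}+(h\Id-Q_\theta)^{1/2}\zeta_j .
\]
For $p\in\R^m$, integrating out $\zeta_j$ and using (a) gives
\[
  \E\bigl[e^{ip\cdot G_j}\bigm|\cG_j\bigr]
  =e^{-h|p|^2/2}\,\E\bigl[e^{ip\cdot(M_\theta-M_{jh})+p^\top Q_\theta p/2}\bigm|\cF_{jh}\bigr]
  =e^{-h|p|^2/2}.
\]
The last equality is optional stopping for an exponential local martingale that is bounded up to time $\theta$. Thus $G_j$ has law $\cN(0,h\Id)$ and is independent of $\cG_j$. Set $\bar W_0:=0$ and
\[
  \bar W_{jh+t}-\bar W_{jh}:=\frac th\,G_j+\omega_j(t),\qquad 0\le t\le h .
\]
Each of these pieces is a Brownian motion on $[0,h]$ that is independent of $\cG_j$ and measurable with respect to $\cG_{j+1}$. Hence $\bar W$ is a Brownian motion satisfying (b).

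\emph{Step 2.} We now estimate the error. Write $Q:=Q_{(j+1)h}$ and $D:=\|Q-h\Id\|_{\op}$, and let $\ell:=(j+1)h-\theta$ be the time left after stopping. If $\ell>0$, then $\|Q_\theta\|_{\op}=h$ and $Q\succeq Q_\theta+(\ell/\nu)\Id$, so that $h+\ell/\nu\le\|Q\|_{\op}\le h+D$. In all cases, therefore, $\ell\le\nu D$, and $\tr(Q-Q_\theta)\le m\nu\ell\le m\nu^2D$. The variables $M_{(j+1)h}-M_\theta$ and $(h\Id-Q_\theta)^{1/2}\zeta_j$ are orthogonal in $L^2$, and their difference is $\Delta_jM-G_j$. It follows that
\begin{align*}
  \E|\Delta_jM-G_j|^2
  &=\E\bigl[\tr(Q-Q_\theta)+\tr(h\Id-Q_\theta)\bigr]\\
  &=\E\bigl[2\tr(Q-Q_\theta)+\tr(h\Id-Q)\bigr]\le m(2\nu^2+1)\,\E D. \qedhere
\end{align*}
\end{proof}

\begin{proposition}
\label{prop:coupling}
For $0<\varepsilon\le1$, an extension of the probability space carries a standard Brownian motion $\bar W$, independent of $\cF_0$, with the following property. If $\bar X$ solves the truncated equation \eqref{eq:averaged} with $\bar X_0=X_0$, then for every $T<\infty$,
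\[
  \sup_{t\le T}\|X_t-\bar X_t\|_2\le C_{T,R,M_0}\,\varepsilon^{1/6}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} We choose the driving noise. Take $h:=\varepsilon^{1/3}$, so that on each $J_j$ the bound in Lemma~\ref{lem:averaging} is $Ch$. Define
\[
  M_t:=\int_0^t\bar\sigma(X_u)^{-1}\sigma_X(X_u,Y_u)\dd W_u^X,
  \qquad\text{so that}\qquad
  \dd X_t=f(X_t,Y_t)\dd t+\bar\sigma(X_t)\dd M_t .
\]
Then $\dd\langle M\rangle_t=g(X_t,Y_t)\dd t$ with $g:=\bar\sigma^{-1}a\,\bar\sigma^{-1}$. This function is admissible, its average is $\bar g=\Id$, and its eigenvalues lie in $[\underline a_R/C_s^2,\,C_s^2/\underline a_R]$. Let $\bar W$ and $\cG_j$ be given by Lemma~\ref{lem:completion}. Lemma~\ref{lem:averaging}, applied to $f$ and to $g$, yields
\begin{equation}
  \Bigl\|\int_{J_j}\bigl(f(X_t,Y_t)-\bar f(X_t)\bigr)\dd t\Bigr\|_2\le Ch^2,
  \qquad
  \|\Delta_jM-\Delta_j\bar W\|_2\le Ch .
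  \label{eq:local}
\end{equation}

\emph{Step 2.} We compare the two processes on the grid. Put $e_j:=X_{jh}-\bar X_{jh}$. The increment bound in \eqref{eq:basic} also holds for $\bar X$, whose coefficients are bounded. Hence
\begin{equation}
  \|X_u-\bar X_t\|_2\le\|e_j\|_2+C\sqrt h,\qquad u,t\in J_j .
  \label{eq:offgrid}
\end{equation}
We have $e_{j+1}=e_j+\alpha_j+\beta_j$, where
\[
  \alpha_j:=\int_{J_j}\bigl(f(X_t,Y_t)-\bar f(\bar X_t)\bigr)\dd t,
  \qquad
  \beta_j:=\int_{J_j}\bar\sigma(X_t)\dd M_t-\int_{J_j}\bar\sigma(\bar X_t)\dd\bar W_t .
\]
By (a) and (b), $e_j$ is $\cG_j$-measurable. Moreover, on $J_j$ the process $M$ is a martingale for the filtration $\cG_j\vee\cF_t$, and $\bar W$ is a Brownian motion for the filtration $\cG_j\vee\sigma(\bar W_u:u\le t)$. We take each stochastic integral in the filtration of its own integrator. In particular $\E[\beta_j\mid\cG_j]=0$.

With the bounded $\cG_j$-measurable matrix $S:=\bar\sigma(X_{jh})$, we can write
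\[
  \beta_j=\int_{J_j}\bigl(\bar\sigma(X_t)-S\bigr)\dd M_t+S\,(\Delta_jM-\Delta_j\bar W)+\int_{J_j}\bigl(S-\bar\sigma(\bar X_t)\bigr)\dd\bar W_t .
\]
Since $\bar f$ and $\bar\sigma$ are Lipschitz, It\^o's isometry and \eqref{eq:basic}--\eqref{eq:offgrid} give
\[
  \|\alpha_j\|_2\le Ch\bigl(\|e_j\|_2+\sqrt h\bigr),
  \qquad
  \|\beta_j\|_2\le C\sqrt h\bigl(\|e_j\|_2+\sqrt h\bigr).
\]
As $\E\langle e_j,\beta_j\rangle=0$ and $h\le1$, we conclude that
\[
  \|e_{j+1}\|_2^2=\|e_j\|_2^2+2\,\E\langle e_j,\alpha_j\rangle+\|\alpha_j+\beta_j\|_2^2
  \le(1+Ch)\|e_j\|_2^2+Ch^2 .
\]
Iteration from $e_0=0$ gives $\|e_j\|_2^2\le e^{CT}h$ for $jh\le T$. Together with \eqref{eq:offgrid} and $\sqrt h=\varepsilon^{1/6}$, this proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We return to the original coefficients and mark the truncated objects of Subsections~\ref{subsec:averaging} and \ref{subsec:coupling} by a superscript $R$. Let $\bar W$ be the Brownian motion of Proposition~\ref{prop:coupling}, and solve the untruncated equation \eqref{eq:averaged} with this $\bar W$ and with $\bar X_0=X_0^\varepsilon$. Because $\bar W$ is independent of $X_0^\varepsilon$, this copy of $\bar X$ may be used in \eqref{eq:reduced}.

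Let $\cE$ be the event that $X^\varepsilon$ and $\bar X$ both remain in $B_R$ during $[0,T]$. By \eqref{eq:exit}, $\Prob(\cE^c)\le\vartheta_T(R)$. On $\cE$, pathwise uniqueness gives $(X^\varepsilon,Y^\varepsilon,\bar X)=(X^R,Y^R,\bar X^R)$ throughout $[0,T]$. For $j\delta\le T$, Proposition~\ref{prop:coupling} and Lemma~\ref{lem:observation} therefore imply
\begin{align*}
  \bigl\|\mathbf 1_{\cE}(X^\varepsilon_{t_j}-\bar X_{t_j})\bigr\|_2&\le C\varepsilon^{1/6},\\
  \bigl\|\mathbf 1_{\cE}\bigl(H_j^\varepsilon-\bar H(\bar X_{t_j})\bigr)\bigr\|_2
  &\le\|H_j^R-\bar H^R(X^R_{t_j})\|_2+C\|X^R_{t_j}-\bar X^R_{t_j}\|_2
  \le C\bigl(r_{\varepsilon,\delta}+\varepsilon^{1/6}\bigr),
\end{align*}
with $C=C_{T,R,M_0}$.

The two filters agree at $k=0$. For $1\le k\le T/\delta$, apply Lemma~\ref{lem:bayes} with
\[
  X=X^\varepsilon_{t_k},\qquad H=(H_j^\varepsilon)_{j\le k},\qquad
  X'=\bar X_{t_k},\qquad H'=(\bar H(\bar X_{t_j}))_{j\le k},
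\]
and $\Sigma=\operatorname{diag}(R_\delta,\dots,R_\delta)$. By \eqref{eq:full} and \eqref{eq:reduced}, the measures in that lemma are $\pi_k^\varepsilon$ and $\bar\pi_k$. Since $\Sigma^{-1}\preceq(\delta/r_0)\Id$, the Cauchy--Schwarz inequality yields
\[
  \E\,d_{\BL}(\pi_k^\varepsilon,\bar\pi_k)
  \le C\varepsilon^{1/6}+2C\sqrt{\frac{k\delta}{r_0}}\,\bigl(r_{\varepsilon,\delta}+\varepsilon^{1/6}\bigr)+4\vartheta_T(R).
\]
As $k\delta\le T$, this is \eqref{eq:main}.
\end{proof}

\section{Discussion and Concluding Remarks}
\label{sec:discussion}

The supremum over test functions in $d_{\BL}$ is taken inside the expectation, so the worst test function depends on the data. In \cite{ZZ} this is handled by summing over an orthonormal basis of a Sobolev space. That step is the source of both the high smoothness requirement and the dimension-dependent exponent $1/s$. In Lemma~\ref{lem:bayes} the test function disappears before the data are integrated out, and Lipschitz continuity of the averaged coefficients is enough.

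Two improvements come with the argument. First, for fixed $R$ and $\varepsilon^{2/3}\le\delta\le\varepsilon^{1/3}$, the localized term in \eqref{eq:main} is of order $\varepsilon^{1/6}$ in every dimension. The best order available from \eqref{eq:zz} is $\varepsilon^{1/(s+2)}$, with $s+2\ge7$. Second, each corrector is a function of $y$ alone, so the covariation of $W^X$ and $W^Y$ never enters. Theorem~\ref{thm:main} thus allows correlated slow and fast noises, a case left open in \cite{ZZ}, provided that the observation noise remains independent of the signal.

We do not claim that the exponent $1/6$ is optimal. Like the bound of \cite{ZZ}, ours is restricted to finite horizons, and the growth of its constant in $R$ is not quantified. The separate result of \cite{ZZ} on the continuous-time Zakai limit of the reduced filter is not treated here.

\end{document}
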